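# Universal Weights for the Morita–Eguchi Modification of the Newton Method and for Gradient Descent near Analytic Solutions

Claude

*Autonomous unpublished manuscript*

Morita and Eguchi proposed a recursion that deforms an objective function toward its Wald quadratic. Each step consumes two derivatives, and their argument gives convergence of Taylor coefficients only. We construct one sequence of weights for which the recursion converges on a fixed neighbourhood of the maximizer, for every analytic objective with a nondegenerate maximum and in every dimension. The method applies to a class of nonlinear equations with an unbounded linear part. In particular, gradient descent with predetermined steps, without preconditioning or smoothing, converges locally for analytic elliptic variational problems on a torus, given analytic initial data and a known positive lower bound for the second variation. We also determine the optimal worst-case exponent of convergence for the class when the number of steps is prescribed.

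## 1. Introduction

Let $f$ be real analytic on an open subset of $\mathbb R^d$, with a maximizer $x^*$ at which $H\equiv H_f(x^*)$ is negative-definite. If $f$ is a log-likelihood, the likelihood ratio, Rao and Wald statistics are

$$\alpha(x)=2\{f(x^*)-f(x)\},\qquad \beta(x)=-{}^t\nabla f(x)H_f^{-1}(x)\nabla f(x),\qquad \gamma(x)=|x-x^*|^2,$$

where $|y|^2\equiv-{}^t\bar yHy$. One Newton step minimizes $\gamma$, but $\gamma$ involves the unknown point. Morita and Eguchi [13] proposed to reach it by differentiation alone, through

$$f_0=f,\qquad f_k=c_k\varphi(f_{k-1})+(1-c_k)f_{k-1},\qquad \varphi(f)\equiv\tfrac12\,{}^t\nabla fH_f^{-1}\nabla f. \tag{1.1}$$

After a shift of index is corrected, their weights are $c_k=2/(k(k+1))$. Step $k$ then removes the Taylor terms of degree $k+2$ at $x^*$. They inferred that $f_k$ tends to the Wald function, which in this normalization is $-\gamma/2$.

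That inference needs a neighbourhood of $x^*$ on which all the $f_k$ exist and stay bounded, and the calculation of Taylor coefficients does not supply one. We obtain such a neighbourhood by using the same weights with repetitions and in a different order. Below, $c>0$ is an absolute constant, and operator norms refer to $|\cdot|$.

**THEOREM 1.** *There are weights $c_k\in\{2/(n(n+1)):n\ge1\}$ and positive integers $\nu_k$, independent of $d$ and $f$, with $\nu_k\ge k^{c/(\log\log k)^2}$ for large $k$ and with the following property. For $0<\theta<1$ there is $\varepsilon_0>0$, depending only on $\theta$, such that if $f$ is holomorphic and $\|H^{-1}H_f-I\|\le\varepsilon_0$ on the complex ball $|x-x^*|<r$, then on the ball $|x-x^*|<\theta r$:*

(a) *every $f_k$ is analytic and strictly concave, and $\|H^{-1}H_{f_k}(x)-I\|\le\frac14\big(|x-x^*|/(\theta r)\big)^{\nu_k}$;*

(b) *$f_k\to-\gamma/2$ uniformly;*

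(c) *the Newton method for $f_k$ converges from every initial point, with*

$$|x_{p+1}-x^*|\le\frac13\left(\frac{|x_p-x^*|}{\theta r}\right)^{\nu_k}|x_p-x^*|.$$

Every $f$ as above satisfies the hypothesis for small $r$.

The proof rests on another reading of (1.1). If $f(x^*)=0$, then $f-\varphi(f)=(\beta-\alpha)/2$. Thus (1.1) is the explicit, or Richardson, iteration for the fully nonlinear second order equation "likelihood ratio = Rao". We treat such iterations in general.

Let $X_0,X_1,\dots$ be Banach spaces. For $v=(v_n)$ with $v_n\in X_n$ put

$$\|v\|_\rho=\sum_ne^{\rho n}\|v_n\|.$$

Here $n$ plays the role of a frequency and $\rho$ that of a radius of analyticity. Fix $R,B>0$ and assume the following.

(A1) $A=1+\Lambda^2$, where $\Lambda$ acts on each $X_n$ and $\|p(\Lambda)\|_{X_n}\le\max_{[n,n+1]}|p|$ for all real polynomials $p$.

(A2) $G(v)=\sum_{m\ge2}G_m(v,\dots,v)$, where $G_m$ is $m$-linear and, for $y_i\in X_{n_i}$ and $\sigma=n_1+\dots+n_m$,

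$$\|G_m(y_1,\dots,y_m)_n\|\le B^{m-1}e^{-R\max(n-\sigma,0)}\|y_1\|\cdots\|y_m\|.$$

Consider the iteration

$$v^k=v^{k-1}-\tau_kA\{v^{k-1}+G(v^{k-1})\}. \tag{1.2}$$

The operator $A$ is in general unbounded, and the nonlinear term $AG$ may lose as many derivatives as $A$ does.

**THEOREM 2.** *Assume (A1) and (A2).*

(a) *There is one sequence $\tau_k\in(0,1)$, independent of all the data, with the following property. For $0\le\rho<R$ there are $\varepsilon_0,C>0$, depending only on $\rho,R,B$, such that $\|v^0\|_R\le\varepsilon_0$ implies*

$$\|v^k\|_\rho\le Ck^{-c/(\log\log k)^2}\|v^0\|_R\qquad(k\ge16).$$

(b) *Let $0<\lambda<2R/\pi$. There are $\varepsilon_0,K_0>0$, depending only on $\lambda,R,B$, and for each $K\ge K_0$ there are $\tau_1,\dots,\tau_K\in(0,1)$, depending only on $K,\lambda,R$, such that $\|v^0\|_R\le\varepsilon_0$ implies*

$$\|v^K\|_0\le K^{-\lambda}\|v^0\|_R.$$

(c) *Assertion (b) fails for $\lambda>2R/\pi$. It fails even for one fixed problem with $G=0$, and even if $v^K=P(A)v^0$ is allowed for an arbitrary polynomial $P$ of degree at most $K$ with $P(0)=1$.*

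The closest earlier work is that of Babin [3, 4, 5]. He solved linear self-adjoint second order equations with analytic data by polynomials in the operator. Using weighted polynomial approximation, he obtained an explicit iterative method and rates of convergence. We therefore claim no novelty for the case $G=0$. His monograph [6] also contains representation formulas for some nonlinear equations, and [9] treats conjugate gradients for unbounded linear operators.

For nonlinear equations the loss of derivatives is usually removed by a preconditioner, as in [10], or handled by inverting the linearization at each step, as in [14]. The predetermined long steps of [2] require an upper bound for the Hessian. We know of no earlier convergence theorem for the one-step recursion (1.2) when $A$ is unbounded and the nonlinear term has full order.

Section 2 contains the proofs. Section 3 applies Theorem 2 to elliptic equations, and Section 4 comments on the method and its limits.

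## 2. Proof of Theorems

The steps are arranged in finite blocks. Given $a>0$ and an integer $N\ge16$, put

$$\ell=\log N,\qquad T=N/a,\qquad \delta=\pi^2a/2,\qquad d\mu(t)=a\log^+(T/t)\,dt\quad(t>0).$$

The measure $\mu$ has mass $N$. Write $M(t)=\mu((0,t])$ and define the *nodes* $\zeta_i\in(0,T]$ by $M(\zeta_i)=i$, $1\le i\le N$. A *plain* block uses these nodes. A *rounded* block replaces $\zeta_i$ by $\sqrt{n^2+n-1}$ with $n=\lceil\zeta_i\rceil$, a number in $[\zeta_i,\zeta_i+3/2]$.

In either case, list the nodes as $z_1,\dots,z_N$ in increasing order of the fractional parts $\{i\sqrt2\}$, and take

$$\tau_k=1/(1+z_k^2).$$

In a rounded block every step has the form $1/(n(n+1))$.

The measure $\mu$ is a simplified form of the Ullman distribution for an exponential weight (see [15]). The idea of stabilizing a Richardson iteration by interleaving its steps is due to Lebedev and Finogenov [12]; see also [1].

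In Propositions 1 and 2 we assume $a\le R$ and $0<\eta\le1$, and constants depend only on $R$ and $B$. Put $D=\log\ell$ for a plain block and $D=\ell$ for a rounded block. Set

$$E=D\log^2(\ell/\eta)+1/\eta,\qquad \varepsilon=\varepsilon_1\eta^2/\ell^2,$$

where $\varepsilon_1\in(0,1)$ is a sufficiently small constant.

The density of $\mu$ is at most $C(\ell+\log^+(1/t))$. Hence $M(t)\le C\ell(1+t)$, which gives $1/(1+\zeta_i)\le C\ell/i$ and

$$\varepsilon\sum_{k=1}^N\frac1{1+z_k}\le C\varepsilon\ell^2\le\eta. \tag{2.1}$$

For $z,t\ge0$ write

$$u=1+z,\qquad w=z+\sqrt{-1}\,\varepsilon u,\qquad \psi(z,t)=\log\frac{|t^2-w^2|}{1+t^2}.$$

Thus $e^{\psi(z,z_k)}$ is a zero-free majorant of the multiplier $|1-\tau_k(1+z^2)|$. Let $s_k$ be the $k$-th smallest of the $N$ fractional parts for $0<k<N$, and let $s_0=0$, $s_N=1$. Define

$$V(z)=\int\psi(z,t)\,d\mu(t),\qquad \xi_k(z)=\sum_{l\le k}\psi(z,z_l)-s_kV(z).$$

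**PROPOSITION 1.** (a) *There is $\kappa\ge\max(0,\pi a\ell-C)$ such that*

$$V(z)\le(\delta+\eta)(1+z)-\kappa\qquad(z\ge0).$$

(b) *For $0\le k\le N$ and $z,z'\ge0$,*

$$|\xi_k(0)|\le CE,\qquad |\xi_k(z)-\xi_k(z')|\le CE+|z-z'|^{1/2}.$$

PROOF. (a) We integrate separately the three terms of

$$\psi(z,t)=\log\Big|1-\frac{z^2}{t^2}\Big|-\log(1+t^{-2})+\log\Big|\frac{t^2-w^2}{t^2-z^2}\Big|.$$

For the first term let

$$g(x)=\int_0^x\log|1-t^{-2}|\,dt=x\log|1-x^{-2}|+\log\Big|\frac{1+x}{1-x}\Big|.$$

This function first increases and then decreases, and it vanishes at $0$ and $\infty$. So $g\ge0$, and

$$\int_0^\infty g(x)\frac{dx}x=\int_0^\infty\log\Big|\frac{1+x}{1-x}\Big|\frac{dx}x=\frac{\pi^2}2.$$

By Fubini's theorem the first term contributes $az\int_0^{T/z}g(x)\,dx/x\le\delta z$.

The second term contributes $-\kappa$, where $\kappa=\int\log(1+t^{-2})\,d\mu\ge0$. Since $\int_0^\infty\log(1+t^{-2})\,dt=\pi$,

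$$\kappa\ge a\int_0^\infty\log(1+t^{-2})\log(T/t)\,dt\ge\pi a\ell-C.$$

The third term contributes

$$\frac a2\int_{\mathbb R}\log\Big(1+\frac{\varepsilon^2u^2}{(t-z)^2}\Big)\log^+\frac T{|t|}\,dt.$$

Both factors are symmetric decreasing about their centres, so replacing $t-z$ by $t$ does not decrease the integral. After rescaling $t$ by $\varepsilon u\ge\varepsilon$, the bound for the density shows that it is at most $C\varepsilon u(\ell+\log(1/\varepsilon))\le\eta u$.

(b) Since $\sqrt2$ has bounded partial quotients, [11, Chapter 2, Theorem 3.4] gives

$$\big|\#\{1\le i\le I:\{i\sqrt2\}\le s\}-sI\big|\le C\log(2+I)\qquad(0\le s\le1).$$

The nodes not exceeding $t$ are those with index $i\le I(t)$, for some $I(t)\le M(t)$. The difference $M(t)-I(t)$ is at most $1$ for a plain block and at most $C\ell$ for a rounded block. Therefore

$$\Delta_k(t)\equiv\#\{l\le k:z_l\le t\}-s_kM(t)\quad\text{satisfies}\quad|\Delta_k(t)|\le CD\log(2+t).$$

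Also $\Delta_k$ is bounded, $\Delta_k(0)=0$, and $\psi(z,t)\to0$ as $t\to\infty$. Integration by parts yields

$$\xi_k(z)=-\int_0^\infty\Delta_k(t)\,\partial_t\psi(z,t)\,dt,\qquad \partial_t\psi=\operatorname{Re}\Big(\frac1{t-w}+\frac1{t+w}\Big)-\frac{2t}{1+t^2}.$$

We have $|t+w|\ge|t-w|$, so

$$|\partial_t\psi|\le\frac2{|t-w|}+\frac{2t}{1+t^2},\qquad |\partial_z\partial_t\psi|\le\frac4{|t-w|^2}.$$

For $t\ge4u$, combining the fractions gives the better bound $|\partial_t\psi|\le Cu^2/t^3$. We split the integrals at $4u$ and use $|t-w|^2=(t-z)^2+\varepsilon^2u^2$ to get

$$|\xi_k(z)|\le CD\log(2+z)\log\frac{2+z}\varepsilon,\qquad |\xi_k'(z)|\le\frac{CD\log(2+z)}{\varepsilon(1+z)}.$$

Put $z_*=C'(\ell/\eta)^9$ with $C'$ large. For $z\le z_*$ the first bound is at most $CE$. For $z\ge z_*$ the second is at most $1/(2\sqrt z)$, because $D/\varepsilon\le C(\ell/\eta)^3$. These two facts imply (b). □

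Part (b) shows that the partial products of a block deviate little from their mean behaviour. This lets us build them into norms in which the nonlinear term can still be estimated.

**PROPOSITION 2.** *There is a constant $C_1$ with the following property. Let $\rho'\ge0$ and $\rho'+\delta+4\eta\le\rho\le R$. If $\|v^0\|_\rho\le e^{-C_1E}$, then the iterates (1.2) of one block are defined, and*

$$\|v^k\|_{\rho'}\le e^{C_1E}\|v^0\|_\rho\quad(0\le k\le N),\qquad \|v^N\|_{\rho'}\le e^{C_1E}N^{-\pi a}\|v^0\|_\rho.$$

PROOF. Put

$$\rho_k=\rho-\eta-s_k(\delta+\eta)-\varepsilon\sum_{l\le k}\frac1{1+z_l},\qquad \Phi_k(z)=\rho_k(1+z)+4\sqrt z-\xi_k(z).$$

By (2.1), $\rho'+\eta\le\rho_k\le\rho-\eta$. The Weierstrass theorem extends the calculus in (A1) to continuous functions, so we may define

$$|v|_k=\sum_n\|e^{\Phi_k(\Lambda)}v_n\|.$$

By Proposition 1(b), $\Phi_k$ oscillates by at most $CE$ on $[n,n+1]$. Hence the $n$-th summand is within a factor $e^{CE}$ of $e^{\Phi_k(n)}\|v_n\|$. Using $5\sqrt n\le\eta n+C/\eta$, we obtain

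$$e^{-CE}\|v\|_{\rho'}\le|v|_k\le e^{CE}\|v\|_\rho. \tag{2.2}$$

Fix $k\ge1$ and abbreviate $\Phi=\Phi_{k-1}$, $\xi=\xi_{k-1}$. Put

$$\omega(z)=\min\Big(1,\frac{1+z}{1+z_k}\Big),\qquad [v]=\sum_n\omega(n)\|e^{\Phi(\Lambda)}v_n\|.$$

We first estimate $[G(v)]$. Given $n_1,\dots,n_m$ with sum $\sigma$, label them so that $n_1$ is the largest, and let $S=\sum_{i\ge2}\sqrt{n_i}$. Concavity of the square root gives $4\sqrt\sigma\le4\sqrt{n_1}+2S$. Proposition 1(b) gives

$$-\xi(\sigma)\le-\xi(n_1)+S+CE,\qquad 0\le-\sum_{i\ge2}\xi(n_i)+S+CmE.$$

Adding these three inequalities, we find

$$\Phi(\sigma)\le\sum_i\Phi(n_i)+CmE.$$

Since $\eta\le\rho_{k-1}\le R-\eta$, we also have

$$\Phi(n)-\Phi(\sigma)-R\max(n-\sigma,0)\le-\eta|n-\sigma|+5|n-\sigma|^{1/2}+CE\le-\frac\eta2|n-\sigma|+C'E.$$

Moreover $\omega(n)\le(1+|n-\sigma|)\sum_i\omega(n_i)$. Summation over $n$ now gives

$$\sum_n\omega(n)e^{\Phi(n)-R\max(n-\sigma,0)}\le e^{CmE}\Big(\sum_i\omega(n_i)\Big)\prod_ie^{\Phi(n_i)}.$$

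By (A2) it follows that $[G_m(v,\dots,v)]\le me^{CmE}|v|_{k-1}^{m-1}[v]$. As $1/\varepsilon\le e^{CE}$, there is a constant $C_2$ such that the series for $G(v)$ converges absolutely and

$$[G(v)]\le\frac{\varepsilon^3}{20}[v]\qquad\text{whenever }|v|_{k-1}\le e^{-C_2E}. \tag{2.3}$$

Next we estimate one step. The two multipliers in (1.2) satisfy

$$|1-\tau_k(1+z^2)|\le e^{\psi(z,z_k)},\qquad \tau_k(1+z^2)\le5\varepsilon^{-2}\omega(z)e^{\psi(z,z_k)}. \tag{2.4}$$

The first follows from $|z_k\pm z|\le|z_k\pm w|$. For the second we must bound $(1+z^2)/|z_k^2-w^2|$. If $z_k\le4u$, this ratio is at most $\varepsilon^{-2}$, while $\omega(z)\ge1/5$. If $z_k>4u$, it is at most $2u^2/z_k^2\le\omega(z)$.

The definition of $\xi_k$ and Proposition 1(a) give

$$\begin{aligned}\Phi_k(z)+\psi(z,z_k)-\Phi_{k-1}(z)&=(s_k-s_{k-1})\{V(z)-(\delta+\eta)(1+z)\}-\varepsilon\frac{1+z}{1+z_k}\\&\le-(s_k-s_{k-1})\kappa-\varepsilon\omega(z).\end{aligned}\tag{2.5}$$

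On $[n,n+1]$ we have $e^{-\varepsilon\omega(z)}\le1-\varepsilon\omega(n)/2$ and $\omega(z)\le2\omega(n)$. Applying (2.4) and (2.5) on each $X_n$, we obtain

$$|v^k|_k\le e^{-(s_k-s_{k-1})\kappa}\Big\{|v^{k-1}|_{k-1}-\frac\varepsilon2[v^{k-1}]+\frac{10}{\varepsilon^2}[G(v^{k-1})]\Big\}.$$

If $|v^{k-1}|_{k-1}\le e^{-C_2E}$, then by (2.3) the last two terms have a nonpositive sum. By (2.2) this condition holds for $k=1$ when $C_1$ is large. Induction therefore gives $|v^k|_k\le e^{-s_k\kappa}|v^0|_0$ for all $k\le N$. The assertions follow from (2.2) and the lower bounds for $\kappa$. □

We now join the blocks together.

PROOF of Theorem 2. (a) For $j=1,2,\dots$ use in turn the plain blocks with

$$a_j=j^{-2},\qquad N_j=4^{2^j}.$$

Take $\eta_j=j^{-2}$. Then $E_j=O(j^3)$ and $\sum\delta_j<\infty$. Put $r_j=\rho+\sum_{i\ge j}(\delta_i+5\eta_i)$. Choose $J$ so that $r_J<R$ and

$$C_1E_{j+1}\le2^{j-1}/j^2\qquad(j\ge J).$$

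For $j\ge J$ let $b_j=e^{C_1E_j}\|v\|_{r_j}$, where $v$ is the iterate that enters block $j$.

By (A2), $\|G(v)\|_r\le C_r\|v\|_r^2$ for $0<r<R$ and small $\|v\|_r$. By (A1), $A$ is bounded from $\|\cdot\|_r$ to $\|\cdot\|_{r'}$ for $r'<r$. So the finitely many steps before block $J$ are defined for small $\|v^0\|_R$, and their iterates have $\|\cdot\|_{r_J}$-norm at most $C\|v^0\|_R$. In particular $b_J\le C\|v^0\|_R\le1$ if $\varepsilon_0$ is small.

Suppose $b_j\le1$. By Proposition 2, every iterate of block $j$ has $\|\cdot\|_{r_{j+1}+\eta_j}$-norm at most $b_j$, and the last iterate $v$ satisfies

$$\|v\|_{r_{j+1}}\le e^{-2^j/j^2}b_j. \tag{2.6}$$

Hence $b_{j+1}\le e^{-2^{j-1}/j^2}b_j$, and the induction continues. If step $k$ lies in block $j+1$, then $\log k$ is comparable to $2^j$ and

$$\|v^k\|_\rho\le b_{j+1}\le Ce^{-2^{j-1}/j^2}\|v^0\|_R.$$

This proves (a).

(b) Choose $a$ with $\lambda<\pi a<2R/\pi$, so that $\delta<R$. Put $\eta=\min(1,(R-\delta)/5)$ and $N=\lfloor K/2\rfloor$. Take the first $K-N$ steps of the sequence in (a), followed by the plain block with parameters $a,N$.

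For this block $E=O((\log\log K)^3)$. By (a), for large $K$,

$$e^{C_1E}\|v^{K-N}\|_{R-\eta}\le\|v^0\|_R\le1.$$

Proposition 2 with $\rho=R-\eta$ and $\rho'=0$ gives $\|v^K\|_0\le N^{-\pi a}\|v^0\|_R$. For large $K$ this is at most $K^{-\lambda}\|v^0\|_R$.

(c) This is a classical argument of weighted approximation. Let $X_n=L^2[n,n+1]$ and let $\Lambda$ be multiplication by $z$. Put $p(z)=P(1+z^2)$. The norm of $P(A)$ from $\|\cdot\|_R$ to $\|\cdot\|_0$ is at least

$$S=\sup_{z\in\mathbb R}|p(z)|e^{-R|z|}.$$

For $|z|\le K$ we use $|p(z)|\le Se^{R|z|}$. For $|z|\ge K$, Chebyshev's bound for the growth of a polynomial outside an interval gives $|p(z)|\le Se^{RK}(2|z|/K)^{2K}$. Since $p(\sqrt{-1})=1$, the Poisson inequality in the upper half-plane yields

$$0\le\frac1\pi\int_{\mathbb R}\frac{\log|p(z)|}{1+z^2}\,dz\le\log S+\frac{2R}\pi\log K+C.$$

Thus $S\ge e^{-C}K^{-2R/\pi}$. □

REMARK. If $e^{Rn}$ is replaced by a Gevrey weight $\exp(Rn^\vartheta)$ with $0<\vartheta<1$, the same Poisson inequality bounds the operator norm below by a positive constant independent of $K$. So no rate uniform in the data is possible there.

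PROOF of Theorem 1. The operator $\varphi$ commutes with invertible affine changes of $x$ and with multiplication of $f$ by nonzero constants. An additive constant in $f$ is merely multiplied by $1-c_k$ at step $k$, and it disappears because the weight $1$ will occur in the first block. We may therefore change sign and normalize so that

$$x^*=0,\qquad \theta r=1,\qquad f=\tfrac12\,{}^txx+h,$$

where $h$ vanishes to third order and $|\cdot|$ is the Euclidean norm.

Let $X_0=0$. For $n\ge1$ let $X_n$ consist of the homogeneous polynomials of degree $n+2$, with norm

$$\|h_n\|=\sup\{\|H_{h_n}(x)\|:x\in\mathbb C^d,\ |x|\le1\}.$$

Put $\Lambda=\sqrt{n^2+n-1}$ on $X_n$. Then (A1) holds with $A=n(n+1)$. Cauchy's estimate gives $\|h_n\|\le\varepsilon_0\theta^n$. With $R=\frac12\log(1/\theta)$ we get $\|h\|_R\le\varepsilon_0/(1-\sqrt\theta)$.

Write $W_h=\nabla h-H_hx$, so that $\nabla f=H_fx+W_h$. Expanding $\varphi(f)$ and using Euler's identity, we obtain

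$$2\{f-\varphi(f)\}=Ah-{}^tW_h(I+H_h)^{-1}W_h.$$

Thus (1.1) is (1.2) with $c_k=2\tau_k$ and

$$G_m(y_1,\dots,y_m)=(-1)^{m-1}A^{-1}\big({}^tW_{y_1}H_{y_2}\cdots H_{y_{m-1}}W_{y_m}\big).$$

For $y\in X_n$ we have $W_y=-\frac n{n+1}H_yx$, and hence

$$|W_y(x)|\le\|y\|\,|x|^{n+1}. \tag{2.7}$$

If $y_i\in X_{n_i}$, the product in $G_m$ lies in $X_\sigma$ and is bounded by $\prod\|y_i\|$ on the complex unit ball. By Banach's theorem [7], a homogeneous polynomial on a Hilbert space has the same norm as its symmetric multilinear form. Consequently

$$\|G_m(y_1,\dots,y_m)\|\le\frac{(\sigma+2)(\sigma+1)}{\sigma(\sigma+1)}\prod_i\|y_i\|\le3\prod_i\|y_i\|.$$

So (A2) holds with $B=3$ in every dimension.

For $j=1,2,\dots$ use in turn the rounded blocks with

$$L_j=\lceil j\log^2(j+2)\rceil,\qquad a_j=1/L_j,\qquad N_j=16^{L_j}.$$

In block $j$ the density of $\mu$ exceeds $1$ on $(0,2^j]$. Each interval $(n-1,n]$ with $1\le n\le2^j$ therefore contains some $\zeta_i$, and the block contains the step $1/(n(n+1))$.

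We claim that after block $j$ all components with $n<2^j$ vanish. This is true for $j=0$. If it is true after block $j-1$, the components with $n<2^{j-1}$ remain zero throughout block $j$, and $G$ contributes only to $n\ge2^j$. A component with $n<2^j$ is then simply multiplied by $1-\tau_kn(n+1)$ at each step. One of these factors is zero, which proves the claim.

With $\eta_j=j^{-2}$ we again have $\sum\delta_j<\infty$ and $E_j=O(j^3)$. By the claim, the last iterate $v$ of block $j$ satisfies

$$\|v\|_{r_{j+1}}\le e^{-\eta_j2^j}\|v\|_{r_{j+1}+\eta_j},$$

which supplies (2.6). The proof of Theorem 2(a) therefore applies with $\rho=0$. For small $\varepsilon_0$ it shows that $h^k=f_k-\frac12{}^txx$ satisfies

$$\|h^k\|_0\le\tfrac14\quad\text{for all }k,\qquad \|h^k\|_0\to0.$$

In particular the Neumann series for $(I+H_{h^k})^{-1}$ converges on the unit ball, so these power series do solve (1.1) there.

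Put $\nu_k=2^j$, where $j$ is the number of blocks completed after $k$ steps. For large $k$, $\log k$ is comparable to $j\log^2j$, which gives the stated growth of $\nu_k$. The components of $h^k$ with $n<\nu_k$ vanish, so (a) and (b) follow. Finally, the Newton map of $f_k$ is

$$x\mapsto-(I+H_{h^k})^{-1}W_{h^k}(x).$$

By (2.7) its value has norm at most $\frac43\cdot\frac14|x|^{\nu_k+1}$. This is (c). □

## 3. An example

On the torus $\mathbb T^d$ consider a scalar equation

$$\mathcal F(u)\equiv F(x,u,\nabla u,H_u)=0$$

with a real analytic solution $u^*$. We suppose that $F$ is real analytic near the graph of the 2-jet of $u^*$.

**COROLLARY.** *Assume that $A=\mathcal F'(u^*)$ is elliptic and symmetric in $L^2$, with $A\ge1$. For each $r>0$ there are $\varepsilon_0,C>0$ with the following property. If the real function $u_0-u^*$ extends holomorphically to $|\operatorname{Im}x|<r$ with modulus at most $\varepsilon_0$, then the iteration*

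$$u_k=u_{k-1}-\tau_k\mathcal F(u_{k-1}),$$

*with the sequence of Theorem 2(a), is defined for all $k$, and*

$$\|u_k-u^*\|_{C^2}\le Ck^{-c/(\log\log k)^2}\qquad(k\ge16).$$

PROOF. We use a theorem of Boutet de Monvel [8], of which a full proof is given in [16]. Let $\Sigma$ be a closed real analytic Riemannian manifold of dimension $d+1$, with nonnegative Laplacian $\Delta$. For small $R>0$ let $\Sigma_R$ be its Grauert tube, a smoothly bounded complex neighbourhood that shrinks to $\Sigma$ as $R\to0$. The theorem states that $e^{-R\sqrt\Delta}$, followed by analytic continuation, maps $H^s(\Sigma)$ isomorphically onto the holomorphic functions on $\Sigma_R$ with boundary values in $H^{s+d/4}(\partial\Sigma_R)$.

Write $A=-\partial_ia^{ij}\partial_j+b$, and let $(a_{ij})$ be the inverse of $(a^{ij})$. The ground state $\chi$ of $A$, with eigenvalue $\lambda_0$, is positive and analytic. It satisfies

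$$\chi^{-1}(A-\lambda_0)\chi=-\chi^{-2}\partial_i\chi^2a^{ij}\partial_j.$$

The right side is the Laplacian of $\Sigma=\mathbb T^{d+1}$ with the analytic metric

$$a_{ij}\,dx^idx^j+\chi^4\det(a^{ij})\,dt^2,$$

restricted to functions independent of $t$.

Put $\Lambda=\sqrt{A-1}$, which differs from $\sqrt{A-\lambda_0}$ by a bounded function of $A$. Let $Y^s_\rho$ be the space with norm $\|A^{s/2}e^{\rho\Lambda}v\|_{L^2}$. Then $Y_0^s=H^s(\mathbb T^d)$. For small $R$, the norm of $Y_R^s$ is equivalent to the $H^{s+d/4+1/2}(\Sigma_R)$-norm of the holomorphic extension of $v$. This follows from the quoted theorem and elliptic regularity, since holomorphic functions are harmonic and $\chi^{\pm1}$ are holomorphic near $\overline{\Sigma_R}$.

Fix a large $s$. For $\rho=0$ and $\rho=R$, multiplication is then continuous on $Y_\rho^s$, and derivatives of order at most two map $Y_\rho^{s+2}$ boundedly to $Y_\rho^s$. Expand

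$$\mathcal F(u^*+v)=Av+\sum_{m\ge2}Q_m(v,\dots,v).$$

By Cauchy's estimates, the coefficients of $Q_m$ are bounded by $C^m$ on a fixed complex neighbourhood of the torus. For small $R$ it follows that $G_m=A^{-1}Q_m$ has norm at most $C'^m$ on both $Y_0^{s+2}$ and $Y_R^{s+2}$.

Let $X_n$ be the spectral subspace of $\Lambda$ for $[n,n+1)$, with the norm of $Y_0^{s+2}$. Then (A1) holds. The bound on $Y_0^{s+2}$ gives (A2) for $n\le\sigma$, and the bound on $Y_R^{s+2}$ gives it for $n>\sigma$, with a suitable $B$.

Finally take $R$ so small that $\overline{\Sigma_R}$ lies over $|\operatorname{Im}x|<r$. By the Cauchy–Schwarz inequality,

$$\|u_0-u^*\|_{R/2}\le C\|u_0-u^*\|_{Y_R^{s+2}}\le C'\varepsilon_0.$$

Theorem 2(a) applies with $R/2$ in place of $R$, and $\|\cdot\|_0$ dominates the $C^2$-norm. □

For an Euler–Lagrange equation this iteration is ordinary $L^2$ gradient descent. Take for instance the penalized least squares criterion

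$$\int_{\mathbb T^d}\Big\{\tfrac12(u-y)^2+\sqrt{1+|\nabla u|^2}\Big\}dx.$$

Here ellipticity, symmetry and $A\ge1$ hold automatically. If the minimizer is analytic, gradient descent converges to it from all sufficiently close analytic starting functions, although the condition number is infinite.

## 4. Discussion

We first comment on the ordering. Taken alone, a step of size $\tau$ costs a radius of analyticity of order $\sqrt\tau$. These costs are not summable for the weights of [13], nor for ours. In the linear theory only the product over a block matters, and its factors largely cancel. The nonlinear term, however, moves error between frequencies in the middle of a block, so all partial products matter. The equidistributed ordering makes each of them close to a power of the whole product. A block then costs only $\delta+4\eta$.

Conditions (A1) and (A2) persist, with the same constants, under truncation to $X_0\oplus\dots\oplus X_n$. Parts (a) and (b) of Theorem 2 therefore hold uniformly over these spectral discretizations. Any known positive lower bound for the spectrum can replace $A\ge1$ in the Corollary, after the steps are rescaled.

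The results have definite limits. They are local, and they assume exact arithmetic, since rounding errors are not small in an analytic norm. Theorem 1 makes no assertion about the weights $2/(k(k+1))$ in their natural order. Its order of convergence $\nu_k+1$ also grows more slowly than the order $k+2$ which those weights give for each fixed $k$. We do not know whether some choice of weights combines convergence for all analytic objectives with an order growing like a fixed power of $k$.
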